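# Conditioning and covariance on noisy hypertrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be the $\{\pm1\}$-valued leaves of a tree model. Pick two at random and condition on all the others. On an information flow tree their expected absolute covariance is $O(1/n)$. Allen and O'Donnell conjectured this and proved it for caterpillars, and the general case follows from a theorem of Smirnov. We show that the bound fails polynomially if the noise on edges leaving a common vertex may be dependent. The covariance can then be $n^{-1/2-\epsilon}$, even with independent noise on every leaf and with degrees bounded in terms of $\epsilon$. The exponent $1/2$ is optimal: on every tree with $q$ states per vertex and noisy leaves, the covariance is $O(\log q/\sqrt n)$.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be jointly distributed *bits*, meaning $\{\pm1\}$-valued random variables. Allen and O'Donnell [1] measure the dependence that survives conditioning by

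$$\mathrm{avgCov}_{|t}(X)=\operatorname*{avg}_{|J|=t}\ \operatorname*{avg}_{\substack{u,v\notin J\\ u\ne v}}\ \mathbb E\,\bigl|\mathrm{Cov}[X_u,X_v\mid X_J]\bigr|.$$

Some $t\le O(1/\epsilon^2)$ always makes this at most $\epsilon$ [2, 11]. Conjecture A of [1], made with Zhou, asked for $O(1/\epsilon)$. Jain, Koehler and Risteski [7] refuted it using the Sherrington–Kirkpatrick model, in which all pairs of variables interact.

Trees behave much better. Write

$$\beta(X)=\mathrm{avgCov}_{|n-2}(X).$$

Conjecture B of [1] says that $\beta=O(1/n)$ for the leaves of an information flow tree, and Theorem C of [1] proves this for caterpillars. Smirnov [12] has shown that $\beta\le 4/(n-1)$ for every law that is totally positive ($\mathrm{MTP}_2$) after sign changes, and he notes that Conjecture B follows.

We ask how much of this bound is due to the tree structure alone. The answer is the exponent $1/2$ and no more.

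### 1.1 Information flow hypertrees

A *noisy copy* of a bit is its product with an independent sign of mean $1/2$.

**Definition 1.1.** A *$\Delta$-ary information flow hypertree* is a rooted tree in which each vertex has at most $\Delta$ children. Each internal vertex $v$ draws a vector of signs $(R_w)$, indexed by its children, from an arbitrary distribution. Different vertices draw independently. The root receives an independent uniform bit, and each child $w$ of $v$ receives $X_w=X_vR_w$. The hypertree is *noisy* if every leaf is an only child and is a noisy copy of its parent.

If the signs of siblings are independent, this is an information flow tree in the sense of [1]. Our upper bound holds for a larger class.

**Definition 1.2.** A *$q$-state tree* is a rooted tree with a random variable taking at most $q$ values at each vertex. Each edge has its own channel, and the channels generate children from parents independently. The tree is *noisy* if every leaf is a noisy copy of a bit held by its parent.

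A noisy $\Delta$-ary hypertree is a noisy $2^\Delta$-state tree: below each internal vertex, insert a vertex holding the values of all its children. The leaf noise excludes a trivial obstruction. The parity example of [1], which is uniform subject to $X_1\cdots X_n=1$, has $\beta=1$ and is generated by a four-state caterpillar without noise.

Our main result is the following.

**Theorem D.** *For every $\epsilon>0$ there is a $\Delta$ such that, for all sufficiently large $n$, some noisy $\Delta$-ary information flow hypertree with $n$ leaves has*
$$\beta\ge n^{-1/2-\epsilon}.$$

The exponent cannot be improved with any fixed number of states.

**Theorem E.** *Every noisy $q$-state tree with $n\ge2$ leaves has $\beta\le 24\ln q/\sqrt n$.*

The lower bound persists when an arbitrarily small fraction of the leaves is conditioned on.

**Theorem F.** *For every $\epsilon>0$ there are $\Delta$ and $N_0$ with the following property. For all $N\ge N_0$ and $K\ge1$, some noisy $\Delta$-ary information flow hypertree with $KN$ leaves has $\mathrm{avgCov}_{|t}\ge t^{-1/2-\epsilon}$ for some $t\in[N/2,2N]$.*

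**Remark 1.3.** Like Conjecture B, these results concern a number of conditioned variables that is fixed without reference to the distribution. They give no lower bound for Conjecture A on hypertrees, where $t$ may be chosen to suit the distribution.

### 1.2 Motivation and previous work

Trees with general channels [10] and broadcasting on hypertrees (see [5]) are standard extensions of the model in [1]. In a hypertree, each subtree still communicates with the rest through a single bit, and conditional covariances still factor along paths. One might therefore expect Conjecture B to survive. Instead the rate degrades to essentially the one found in [7] for a spin glass on the complete graph.

Tree codes at a critical noise rate can have conditional mutual information that decays as a power law; see Chen [4]. We are not aware of an earlier tree model, with noisy leaves and boundedly many states, in which $\beta$ exceeds $1/n$ by a power of $n$.

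Our proofs are self-contained, but they borrow several ideas.

- Iterating a large threshold gadget to approach the square-root limit is familiar from recursive majority [9] and from polar codes with large kernels [6]. Our amplifier plays a role similar to that of Talagrand's monotone function [13].
- Section 4 adapts Latała's argument and the cavity interpolation for the perceptron [14, §1.4 and Ch. 2]. The effective Gaussian channel used there is the usual one for generalized linear models [3].
- Lemma 6.1 is in effect a derivative with respect to the noise rate, as in [8].

### 1.3 Organization of this paper

The covariance of two distant leaves is roughly the product of their influences on a bit that separates them. With noise, the squared influences sum to $O(\sqrt n)$ in expectation. If that total is carried by $\sqrt n$ pivotal leaves, the average covariance is only about $1/n$. We must nearly attain the total while spreading it evenly, so that a typical leaf has influence about $n^{-1/4}$.

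Section 2 records two covariance formulas. Section 3 nearly attains the total, using Gaussian observations. Section 4 spreads it over Boolean observations. Section 5 iterates the resulting gadget to prove Theorems D and F, and Section 6 proves Theorem E.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Subscripts indicate any further dependence.

## 2 Two formulas for conditional covariance

For bits $\tau,X$ and an observation $Y$, define the *slope*

$$\partial(\tau,X\mid Y)=\tfrac12\bigl(\mathbb E[X\mid\tau=1,Y]-\mathbb E[X\mid\tau=-1,Y]\bigr)=\frac{\mathrm{Cov}[\tau,X\mid Y]}{\mathrm{Var}[\tau\mid Y]}.$$

The variance is positive wherever we use this notation. Note that $|\mathrm{Cov}[\tau,X\mid Y]|\le|\partial(\tau,X\mid Y)|\le1$.

The first formula is a one-step analogue of the path formula in [1].

**Lemma 2.1.** *If $(X,Y)$ and $(U,Y')$ are independent given the bit $\tau$, then*
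$$\mathrm{Cov}[U,X\mid Y,Y']=\mathrm{Cov}[U,\tau\mid Y,Y']\cdot\partial(\tau,X\mid Y).$$

*Proof.* We have $\mathbb E[X\mid\tau,U,Y,Y']=\mathbb E[X\mid\tau,Y]$, which is affine in $\tau$ with the stated slope. ∎

A channel with input $\tau\in\{\pm1\}$ and finitely many outputs can be written as
$$W(y\mid\tau)=\overline W(y)\,(1+\tau\,m(y)).$$
Here $\overline W$ is the output law and $m$ is the posterior mean, both under a uniform input. Call $W$ *mild* if $|m|\le1/2$.

**Lemma 2.2.** *Let $\sigma,\tau$ be bits and $Y'$ an observation. Let $Y$ be produced from $\tau$ by an independent use of a mild channel $W$. Then for every $h\ge0$,*
$$\mathbb E\bigl[\,|\mathrm{Cov}[\sigma,\tau\mid Y,Y']|\,h(Y)\bigr]\ \ge\ \tfrac12\,\mathbb E\,|\mathrm{Cov}[\sigma,\tau\mid Y']|\cdot\mathbb E_{\overline W}[h].$$

*Proof.* Fix $Y'$ and let $e=\mathbb E[\tau\mid Y']$. The outcome $y$ has probability $\overline W(y)(1+em(y))$. The covariance of two bits is four times the determinant of their probability table. Observing $y$ therefore multiplies it by $(1-m^2)/(1+em)^2$. Finally, $(1-m^2)/(1+em)\ge1-|m|\ge1/2$. ∎

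## 3 An amplifier for Gaussian observations

We construct a hidden bit whose posterior is very sensitive to the observations. We also need the overlap of two posterior samples to be almost as concentrated as it would be for independent coordinates.

**Proposition 3.1.** *For every $\eta>0$ there are arbitrarily large $M$ for which the following holds. There are jointly distributed $\sigma\in\{\pm1\}$, $x\in\{\pm M^{-1/2}\}^M$, and finite-valued side information $\Gamma$, with two properties. Let $y=\sqrt M x+g$, where $g$ is an independent standard Gaussian vector. Let $x'$ be a conditionally independent copy of $x$ given $(\Gamma,y)$, and let $\mu=\mathbb E[x\cdot x']\in[0,1]$. Then*

1. $\mathbb E\,\|\mathrm{Cov}[\sigma,x\mid\Gamma,y]\|_2^2\ge M^{-1/2-\eta}$;
2. $\mathbb E\exp\bigl(M^{1-\eta}(x\cdot x'-\mu)^2\bigr)\le2$.

### 3.1 The construction

Fix a large integer $d$ and put $P=2\lceil\sqrt d\ln d\rceil$. A *hint* about $\vec z\in\{\pm1\}^d$ is a pair $(F,h)$, where $F:\{\pm1\}^d\to\{\pm1\}$ is a uniformly random function and $h$ is a noisy copy of $F(\vec z)$.

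A *unit of height $k$* has an input $x\in\{\pm1\}^{d^k}$, an observation $O$, and an output bit $z$. We rescale $x$ only at the end of the section.

- At height $0$, the input $x$ is a uniform bit, $O$ is $x$ plus standard Gaussian noise, and $z$ is a noisy copy of $x$.
- At height $k+1$, take $d$ independent units $(x_a,O_a,z_a)$ of height $k$, and concatenate their inputs. Draw independent hints $(F_i,h_i)_{i\ge1}$ about $\vec z=(z_1,\dots,z_d)$. Independently draw a uniform integer $p\in[p_-,p_+)$. Set
$$O=(O_1,\dots,O_d,\ p,\ F_1,\dots,F_{p+1},\ h_1,\dots,h_p),\qquad z=h_{p+1}.$$

The interval is centered at the number of hints needed to decode $\vec z$. Let $H$ be the conditional entropy of $z_1$ given $O_1$, in nats. Let $\kappa=\frac34\ln\frac32+\frac14\ln\frac12\approx0.131$. We take
$$p_\pm=\lfloor dH/\kappa\rfloor\pm P/2.$$

Every output is a noisy copy whose noise is independent of $O$. Hence $m=\mathbb E[z\mid O]$ satisfies $|m|\le1/2$. In particular $0.56\le H\le\ln2$, so $0<p_-<p_+\le6d$ for large $d$.

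Write $\vec O=(O_1,\dots,O_d)$, $m_a=\mathbb E[z_a\mid O_a]$, and $\partial_a=\partial(z,z_a\mid O)$.

### 3.2 Sensitivity

**Lemma 3.2.** *If $d$ exceeds an absolute constant, then at every height*
$$\mathbb E[\partial_a^2\mid\vec O]\le\frac4{3P}\qquad\text{and}\qquad\mathbb E[\partial_a^2\mid O_a]\ge\frac1{2P}.$$

*Proof.* Let $\nu_i$ be the posterior of $\vec z$ given $\vec O$ and the first $i$ hints. Let $e_i$ be the mean of $z_a$ under $\nu_i$. The $e_i$ form a martingale, and $e_{p+1}-e_p=\partial_a(z-m)$. Therefore

$$P\cdot\mathbb E[\partial_a^2(1-m^2)\mid\vec O]=\mathbb E[(e_{p_+}-e_{p_-})^2\mid\vec O].\tag{1}$$

The right side is at most $1$, which proves the first claim.

For the rest of the proof, condition on $O_a$. By orthogonality of martingale increments,
$$\mathbb E(e_{p_+}-e_{p_-})^2=(1-m_a^2)-\mathbb E(z_a-e_{p_+})^2-\mathbb E(e_{p_-}-e_0)^2.$$
Since $1-m_a^2\ge3/4$, it suffices by (1) to show that both subtracted terms are $O(1/d)$.

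We have $\nu_i(w)=L_i(w)/Z_i$, where
$$L_i(w)=\nu_0(w)\prod_{j\le i}\bigl(1+\tfrac12h_jF_j(w)\bigr),\qquad Z_i=\sum_wL_i(w).$$
The variable $\ln L_i(\vec z)$ is a sum of $d+i$ independent terms, each confined to an interval of length $\ln3$. Its mean is within $\ln 3$ of $i\kappa-dH$. By Hoeffding's inequality, each of the events
$$\ln L_{p_+}(\vec z)<\sqrt d,\qquad\qquad\ln L_i(\vec z)>-\sqrt d\quad(i\le p_-)$$
has probability at most $e^{-c\ln^2d}\le d^{-2}$.

For $w\ne\vec z$, the values $F_j(w)$ are unbiased and independent of everything that determines $L_i(\vec z)$ and the $h_j$. So $Z_i-L_i(\vec z)$ has mean at most $1$ given $L_i(\vec z)$. This bounds the first term:
$$\mathbb E(z_a-e_{p_+})^2\le4\,\mathbb E[1-\nu_{p_+}(\vec z)]\le4\bigl(d^{-2}+e^{-\sqrt d}\bigr).$$

Given $\vec O$, the variable $Z_i$ is the density of the first $i$ hints with respect to the uniform law. Hence $\Pr[Z_i\le d^{-2}]\le d^{-2}$. For $i\le p_-$ it follows that
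$$\mathbb E\sum_w\nu_i(w)^2=\mathbb E\,\nu_i(\vec z)\le2d^{-2}+d^2e^{-\sqrt d}.$$
Given $\vec O$, the first $i$ hints and $F_{i+1}$, the covariance of $h_{i+1}$ and $z_a$ is
$$\tfrac12\sum_w\nu_i(w)F_{i+1}(w)(w_a-e_i).$$
Its mean square over $F_{i+1}$ is at most $\sum_w\nu_i(w)^2$, and the conditional variance of $h_{i+1}$ is at least $3/4$. Thus $\mathbb E(e_{i+1}-e_i)^2=O(d^{-2})$. Summing over $i<p_-\le6d$ bounds the second term. ∎

### 3.3 Concentration of the overlap

For a unit of height $k$, let $(x',z')$ be a conditionally independent copy of $(x,z)$ given $O$. Put $S_k=x\cdot x'$.

**Lemma 3.3.** *For large $d$, all $k$, and all real $\theta$,*
$$\ln\mathbb E\,e^{\theta(S_k-\mathbb ES_k)}\le C_d\,(9d)^k\theta^2.$$

*Proof.* For complex $\theta$, define
$$G_k(O,z,z')=\mathbb E[e^{\theta S_k}\mid O,z,z'],\qquad\Lambda_k=\mathbb E\,G_k.$$
At height $k+1$, include the outputs $z_a'$ of the subunits in the primed copy. The hints depend on the subunits only through their outputs. Therefore

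$$G_{k+1}=\mathbb E\Bigl[\prod_aG_k(O_a,z_a,z_a')\Bigm|O,z,z'\Bigr].\tag{2}$$

We use two facts about the triples $(O_a,z_a,z_a')$.

(a) The pairs $(O_a,z_a)$ are independent and have the height-$k$ law. The same holds for the pairs $(O_a,z_a')$.

(b) The joint law of the triples has density at most $4^d$ with respect to $d$ independent height-$k$ triples. Indeed, $(\vec O,\vec z)$ has the same law in both cases, and in the independent case every value of $\vec z\,'$ has conditional probability at least $4^{-d}$.

*The linearized recursion.* Every mean-zero, square-integrable function of $(O,z,z')$ has an orthogonal decomposition
$$\phi=\phi^\circ+\chi(O)(z-m)(z'-m),\qquad\phi^\circ=\phi_1(O,z)+\phi_2(O,z'),$$
where $\phi_1$ and $\phi_2$ are orthogonal and have mean zero. Define
$$|\!|\!|\phi|\!|\!|=\|\phi^\circ\|_2+4d\,\|\chi\|_2+4d^2\|\chi\|_1.$$
Since $|m|\le1/2$, we have $\|\phi\|_2\le|\!|\!|\phi|\!|\!|\le12d^2\|\phi\|_2$.

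Let $T\phi$ be $\mathbb E[\sum_a\phi(O_a,z_a,z_a')\mid O,z,z']$ minus its mean. We claim that

$$|\!|\!|T\phi|\!|\!|\le2\sqrt d\,|\!|\!|\phi|\!|\!|.\tag{3}$$

The function $T\phi_1$ depends only on $(O,z)$, and $T\phi_2$ only on $(O,z')$. So $T\phi^\circ$ has no $\chi$-part. By (a), its $L^2$ norm is at most $2\sqrt d\,\|\phi^\circ\|_2$.

The image of $\chi(O)(z-m)(z'-m)$ has $L^2$ norm at most $4d\|\chi\|_2$, by the triangle inequality. Hence so does its $\circ$-part. The two copies are independent given $O$, and $\mathbb E[z_a\mid O,z]$ has slope $\partial_a$ in $z$. The $\chi$-part of the image is therefore
$$\tilde\chi=\sum_a\partial_a^2\,\chi(O_a).$$
Lemma 3.2 gives $\|\tilde\chi\|_1\le\frac{4d}{3P}\|\chi\|_1\le\sqrt d\,\|\chi\|_1$. Since $|\partial_a|\le1$ and the $O_a$ are independent, we also have $\|\tilde\chi\|_2^2\le d\|\chi\|_2^2+d^2\|\chi\|_1^2$. Adding these bounds,
$$|\!|\!|T\phi|\!|\!|\le2\sqrt d\,\|\phi^\circ\|_2+(1+\sqrt d)\bigl(4d\|\chi\|_2+4d^2\|\chi\|_1\bigr),$$
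which proves (3).

*Small complex $\theta$.* Suppose that $\Lambda_k\ne0$ and that $\phi=G_k/\Lambda_k-1$ has norm $\varepsilon_k:=|\!|\!|\phi|\!|\!|\le1$. Divide (2) by $\Lambda_k^d$ and expand $\prod_a(1+\phi(O_a,z_a,z_a'))$. By (b), the terms of degree at least two have total $L^2$ norm at most $4^d\varepsilon_k^2$. Writing $r_k=\Lambda_{k+1}/\Lambda_k^d$, we obtain
$$|r_k-1|\le C_d\,\varepsilon_k,\qquad |\!|\!|G_{k+1}/\Lambda_k^d-r_k-T\phi|\!|\!|\le C_d\,\varepsilon_k^2.$$
If $\varepsilon_k$ is below a small constant depending on $d$, then (3) gives $|r_k-1|\le1/2$ and $\varepsilon_{k+1}\le3\sqrt d\,\varepsilon_k$.

Since $|S_0|=1$, we have $\Lambda_0\neq 0$ and $\varepsilon_0\le C_d|\theta|$ for $|\theta|\le1/2$. By induction, $\Lambda_k\ne0$ and $|r_k-1|\le1/2$ throughout the disc
$$|\theta|\le\theta_k:=c_d(3\sqrt d)^{-k}.$$

*All real $\theta$.* On this disc, $f_k=\ln r_k$ is analytic, with $|f_k|\le1$ and $f_k(0)=0$. Cauchy's estimates give $|f_k'(0)|\le1/\theta_k$ and
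$$|f_k(\theta)-f_k'(0)\theta|\le2|\theta|^2/\theta_k^2\qquad\text{for }|\theta|\le\theta_k/2.$$
For every real $\theta$, (2) and (b) give $0<r_k\le4^d$. Combining the two ranges, we get $f_k(\theta)-f_k'(0)\theta\le C_d\theta^2/\theta_k^2$ on the whole real line.

Thus $\psi_k=\ln\Lambda_k-\theta\,\mathbb ES_k$ satisfies
$$\psi_{k+1}\le d\,\psi_k+C_d(9d)^k\theta^2.$$
Together with $\psi_0\le\theta^2/2$, this proves the lemma. ∎

*Proof of Proposition 3.1.* Take a unit of height $D$, and let $M=d^D$ and $\sigma=z$. Let $\Gamma$ consist of all the discrete parts of $O$. The intervals $[p_-,p_+)$ are deterministic, so $(\sigma,x,\Gamma)$ is independent of the Gaussian noise.

For a unit of height $k$, let $I_k$ be the expected sum, over its input bits $\xi$, of $\partial(z,\xi\mid O)^2$. If $\xi$ belongs to subunit $a$, Lemma 2.1 gives $\partial(z,\xi\mid O)=\partial_a\cdot\partial(z_a,\xi\mid O_a)$. So Lemma 3.2 gives $I_{k+1}\ge\frac d{2P}I_k$. Since $I_0>0$ and $\mathrm{Var}[z\mid O]\ge3/4$,
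$$\mathbb E\|\mathrm{Cov}[z,x\mid O]\|_2^2\ge c\Bigl(\frac{\sqrt d}{5\ln d}\Bigr)^D.$$

Choose $d$ large, with $\max(9,5\ln d)\le d^{\eta/2}$, and then take $D$ large. The last display is at least $M^{1/2-\eta}$. Also $V=C_d(9d)^D$ is at most $M^{1+\eta}/8$. Integrating the bound of Lemma 3.3 on the moment generating function against $\theta\sim N(0,1/(4V))$ gives
$$\mathbb E\exp\bigl((S_D-\mathbb ES_D)^2/(8V)\bigr)\le\sqrt2.$$
Rescaling $x$ by $M^{-1/2}$ yields both properties. ∎

## 4 From Gaussian to Boolean observations

The goal of this section is the following gadget.

**Proposition 4.1.** *For every $\eta>0$ there are arbitrarily large $B$ with the following property. For every mild channel $W$ with $\mathbb E_{\overline W}[m^2]\ge2^{-8}$, there are jointly distributed bits $\sigma,\tau_1,\dots,\tau_B$ such that*
$$\operatorname*{avg}_j\ \mathbb E\,\bigl|\mathrm{Cov}[\sigma,\tau_j\mid(Y_i)_{i\ne j}]\bigr|\ge B^{-1/4-\eta}.$$
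*Here each $Y_i$ is produced from $\tau_i$ by an independent use of $W$.*

It suffices to prove this with $4\eta$ in place of $\eta$, for $\eta\le1/10$. Take $(\sigma,x,\Gamma)$ and $\mu$ from Proposition 3.1, with $M$ large. Put
$$B=\lceil M^{1+3\eta}\rceil+1,\qquad\gamma=M/(B-1).$$
We cut the observation $y$ into $B-1$ weak pieces and replace them one at a time. No constant below depends on $W$.

### 4.1 Two kinds of probe

A *Gaussian probe* observes $w=\sqrt\gamma\,x+g$, with fresh standard Gaussian noise $g$. The sum of $B-1$ such probes is a sufficient statistic, so together they are equivalent to $y$.

A *Boolean probe* with parameter $s\in(0,1]$ draws $w\sim N(0,I_M)$, and then a bit $\tau$ with mean $\sin(\sqrt s\,w\cdot x)$. It observes $w$ and the output $Y$ of $W$ on input $\tau$.

As a reference law, let $w\sim N(0,I_M)$ and $Y\sim\overline W$ be independent. Relative to this law, the two probes have likelihood $L(x)=\ell(w\cdot x)$, where respectively
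$$\ell(\xi)=e^{\sqrt\gamma\xi-\gamma/2},\qquad\ell(\xi)=1+m(Y)\sin(\sqrt s\,\xi).$$

For independent standard Gaussian scalars $g_0,g_1$, put $\xi=\sqrt\mu\,g_0+\sqrt{1-\mu}\,g_1$. Define the *strength* of a probe to be
$$\mathcal J=\mathbb E\,\frac{(\mathbb E_{g_1}\ell'(\xi))^2}{\mathbb E_{g_1}\ell(\xi)}.$$
The Gaussian probe has strength $\gamma$. For the Boolean probe, the denominator lies in $[1/2,3/2]$, and the numerator equals
$$s\,m(Y)^2e^{-s(1-\mu)}\cos^2(\sqrt{s\mu}\,g_0).$$
The squared cosine has mean at least $1/2$. So $\mathcal J$ is continuous in $s$ and satisfies $cs\le\mathcal J\le s$. For large $M$ we may therefore fix $s\in[\gamma,C\gamma]$ so that the Boolean probe also has strength $\gamma$.

For both probes and standard Gaussian $\xi$, we now have

$$\mathbb E\,\ell(\xi)=1,\qquad|\ell^{(j)}|\le(C\gamma)^{j/2}\ell,\qquad\mathbb E\,\ell(\xi)^{\pm j}\le C_j\qquad(j\ge1).\tag{4}$$

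Let $\nu$ be any law for $(\sigma,x)$ on $\{\pm1\}\times\{\pm M^{-1/2}\}^M$. Write $\langle\cdot\rangle$ for the average over independent samples $(\sigma^a,x^a)$ from $\nu$, and put $\delta_{ab}=x^a\cdot x^b-\mu$.

Under the prior $\nu$, the outcome of a probe has density $\langle L\rangle$, and the posterior is $L\nu/\langle L\rangle$. So a function $f$ of $k$ independent posterior samples has expectation
$$\Phi(f)=\mathbb E\,\frac{\langle f\prod_{a\le k}L(x^a)\rangle}{\langle L\rangle^{k-1}}.$$

**Lemma 4.2.** *For either probe and every function $f$ of four samples,*
$$\bigl|\Phi(f)-\langle f\rangle-\gamma\langle fQ\rangle\bigr|\le C\gamma^2\sum_{a<b\le8}\langle|f|\,\delta_{ab}^2\rangle,$$
*where $Q=\sum_{a<b\le4}\delta_{ab}-3\sum_{a\le4}\delta_{a5}+6\delta_{56}$. Moreover, $\Phi(h)\ge c\langle h\rangle$ for every nonnegative function $h$ of at most eight samples.*

*Proof.* For $r\in[0,1]$, define
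$$\xi_r(x)=\sqrt r\,w\cdot x+\sqrt{(1-r)\mu}\,g_0,$$
$$L_r^{(j)}(x)=\mathbb E_{g_1}\,\ell^{(j)}\Bigl(\xi_r(x)+\sqrt{(1-r)(1-\mu)}\,g_1\Bigr).$$
The argument of $\ell^{(j)}$ is a standard Gaussian. By (4) and the inequalities of Jensen and Hölder, for any fixed $x^1,\dots,x^k$ with $k\le8$,

$$\mathbb E\Biggl[\biggl(\frac{\prod_aL_r^{(0)}(x^a)}{\langle L_r^{(0)}\rangle^{k-1}}\biggr)^{\pm1}\Biggr]\le C.\tag{5}$$

The case $r=1$, together with $\mathbb EU\ge1/\mathbb E[U^{-1}]$ for $U>0$, proves the last assertion of the lemma.

For a function $h$ of $k$ samples and a multi-index $\mathbf j=(j_1,\dots,j_k)$, let
$$\Phi_r(h;\mathbf j)=\mathbb E\,\frac{\langle h\prod_{a\le k}L_r^{(j_a)}(x^a)\rangle}{\langle L_r^{(0)}\rangle^{k-1}}.$$
The finite Gaussian vector $(\xi_r(x))_x$ has covariance $\mu+r(x\cdot x'-\mu)$. Gaussian integration by parts gives

$$\begin{aligned}\frac d{dr}\Phi_r(h;\mathbf j)={}&\sum_{a<b\le k}\Phi_r(h\delta_{ab};\,\mathbf j+\mathbf e_a+\mathbf e_b)\\&-(k-1)\sum_{a\le k}\Phi_r(h\delta_{a,k+1};\,\mathbf j+\mathbf e_a+\mathbf e_{k+1})\\&+\binom k2\Phi_r(h\delta_{k+1,k+2};\,\mathbf j+\mathbf e_{k+1}+\mathbf e_{k+2}).\end{aligned}\tag{6}$$

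The three lines involve $k$, $k+1$ and $k+2$ samples. They arise when zero, one or two of the derivatives fall on the denominator. The remaining terms are those in which both derivatives fall on a single factor $L_r^{(j)}$, in the numerator or inside the denominator. Each replaces that factor by $\frac12(1-\mu)L_r^{(j+2)}$, and is cancelled by the derivative of the smoothing variance $(1-r)(1-\mu)$.

At $r=0$ the functions $L_r^{(j)}$ do not depend on $x$. So $\Phi_0(f;\mathbf 0)=\langle f\rangle$, and by (6) the first derivative there is $\mathcal J\langle fQ\rangle=\gamma\langle fQ\rangle$.

Applying (6) twice writes the second derivative as a fixed linear combination of terms $\Phi_r(f\delta_{ab}\delta_{a'b'};\mathbf j)$. Each has at most eight samples and $|\mathbf j|=4$. By (4) and (5), each is at most $C\gamma^2\langle|f|(\delta_{ab}^2+\delta_{a'b'}^2)\rangle$ in absolute value. Since $\Phi(f)=\Phi_1(f;\mathbf 0)$, Taylor's theorem finishes the proof. ∎

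### 4.2 Proof of Proposition 4.1

In *experiment $j$* we observe $\Gamma$, $j$ Boolean probes, and $B-1-j$ Gaussian probes. Let $\mathbb E_j$ denote expectation over these data and over independent posterior samples.

Apply Lemma 4.2 with $\nu$ equal to the posterior given the data common to experiments $j-1$ and $j$. The main terms are the same for the two probes. The last assertion of the lemma bounds the error term by an expectation in experiment $j-1$. Hence

$$|\mathbb E_jf-\mathbb E_{j-1}f|\le C\gamma^2\sum_{a<b\le8}\mathbb E_{j-1}\bigl[|f|\,\delta_{ab}^2\bigr].\tag{7}$$

*The overlap stays concentrated.* Take $f=e^{\lambda\delta_{12}^2}$ with $\lambda\ge0$. For $u,v\ge0$ we have $ue^{\lambda v}\le ue^{\lambda u}+ve^{\lambda v}$. Since the samples are exchangeable, (7) gives
$$\mathbb E_j\,e^{\lambda\delta_{12}^2}\le\mathbb E_{j-1}\bigl[(1+C\gamma^2\delta_{12}^2)e^{\lambda\delta_{12}^2}\bigr]\le\mathbb E_{j-1}\,e^{(\lambda+C\gamma^2)\delta_{12}^2}.$$
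Note that $(B-1)\gamma^2\le M^{1-3\eta}$. Iterating down to experiment $0$ and using Proposition 3.1(2), we get for large $M$ and all $j$ that

$$\mathbb E_j\exp\bigl(\tfrac12M^{1-\eta}\delta_{12}^2\bigr)\le2.\tag{8}$$

*The sensitivity survives.* Let $A=\|\mathrm{Cov}[\sigma,x\mid\text{data}]\|_2^2$. This is the posterior average of
$$f=(\sigma^1-\sigma^3)(\sigma^2-\sigma^4)\,\delta_{12}.$$
By (8), $\mathbb E_j|\delta_{12}|^3\le CM^{-3(1-\eta)/2}$. Summing (7) over $j$ and using Hölder's inequality,
$$|\mathbb E_{B-1}A-\mathbb E_0A|\le CM^{1-3\eta}M^{-3(1-\eta)/2}=CM^{-1/2-3\eta/2}.$$
So Proposition 3.1(1) gives $\mathbb E_{B-1}A\ge\frac12M^{-1/2-\eta}$.

On the other hand, (8) gives $\mathbb E_{B-1}A^2\le16\,\mathbb E_{B-1}\delta_{12}^2\le CM^{-1+\eta}$. By Hölder's inequality again,

$$\mathbb E_{B-1}\sqrt A\ \ge\ \frac{(\mathbb E_{B-1}A)^{3/2}}{(\mathbb E_{B-1}A^2)^{1/2}}\ \ge\ cM^{-1/4-2\eta}.\tag{9}$$

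*Every probe has large influence.* Fix the data of experiment $B-1$. Draw one more Boolean probe, revealing its vector $w$ but not its channel output. The conditional covariance of $\sigma$ with its bit $\tau$ is
$$\Psi(w)=\mathrm{Cov}[\sigma,\sin(\sqrt s\,w\cdot x)\mid\text{data}]\in[-1,1].$$
Integration by parts gives
$$\mathbb E_w[\Psi(w)\,w]=\sqrt s\,e^{-s/2}\,\mathrm{Cov}[\sigma,x\mid\text{data}].$$
Take the component along the right-hand side, and truncate that Gaussian coordinate of $w$ at $\ln M$. For large $M$ this gives
$$\sqrt s\,e^{-s/2}\sqrt A\le\ln M\cdot\mathbb E_w|\Psi(w)|+M^{-1}.$$
Since $s\ge\gamma\ge\frac12M^{-3\eta}$, (9) implies
$$\mathbb E|\Psi|\ge M^{-1/4-4\eta}\ge B^{-1/4-4\eta}.$$

We now have $B$ exchangeable Boolean probes $(w_j,\tau_j,Y_j)$, so
$$\operatorname*{avg}_j\ \mathbb E\,\bigl|\mathrm{Cov}[\sigma,\tau_j\mid\Gamma,w_1,\dots,w_B,(Y_i)_{i\ne j}]\bigr|\ge B^{-1/4-4\eta}.$$
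Fix a value of $(\Gamma,w_1,\dots,w_B)$ that does at least as well as the average. The conditional law of $(\sigma,\tau_1,\dots,\tau_B)$ is the required one. ∎

## 5 Proof of Theorems D and F

Let $\eta=\epsilon/5$. Take $B\ge3$ from Proposition 4.1, large enough that

$$\tfrac18\bigl(B^{-1/4-\eta}-12e^{-B/128}\bigr)\ge B^{-1/4-2\eta},\tag{10}$$

and put $\Delta=2B+1$. From now on $B$ is a constant.

Fix $K\ge1$, and let each leaf be *shown* independently with probability $1/K$. The *view* of a set of leaves records which of them are shown, together with their values. Theorem D will be the case $K=1$, in which every leaf is shown.

**The hypertrees.** We build $\mathcal T_0,\mathcal T_1,\dots$. In each of them the root $r$ has a single child $r'$, and $X_{r'}$ is a noisy copy of $X_r$. So the channel from $X_r$ to the view of any set of leaves is mild. Let $W_k$ be this channel for the set of all leaves of $\mathcal T_k$.

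In $\mathcal T_0$, which we call a *tuft*, there are $K$ leaves, and they are independent noisy copies of $X_{r'}$. They are attached through a binary tree whose signs all equal $+1$. The *vote* of a tuft is its first shown leaf, or $0$ if none is shown. Some leaf is shown with probability at least $1/2$, so the product of the vote and the tuft's root has mean at least $1/8$.

To build $\mathcal T_k$, apply Proposition 4.1 to $W_{k-1}$, obtaining a law for $(\sigma,\tau_1,\dots,\tau_B)$. The vertex $r'$ draws from this law and has the following children:

- the roots of $B$ copies of $\mathcal T_{k-1}$, with signs $\sigma\tau_1,\dots,\sigma\tau_B$;
- the roots of $B$ *reference* tufts, each with sign $\sigma$;
- the root of one *extra* tuft, with sign $+1$.

The product of the extra tuft's vote and $X_r$ has mean at least $1/16$. By Cauchy–Schwarz, every $W_k$, including $W_0$, therefore has $\mathbb E[m^2]\ge2^{-8}$. This is the hypothesis needed for the next step.

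Call all leaves of $\mathcal T_0$ *principal*. The principal leaves of $\mathcal T_k$ are those of its $B$ copies of $\mathcal T_{k-1}$. Thus $\mathcal T_k$ has $KB^k$ principal leaves and at most $3B^k$ tufts.

**The influence of a leaf.** In $\mathcal T_k$, let $Y^{-u}$ be the view of all leaves other than $u$, and define
$$\alpha_k=\operatorname*{avg}_{u\text{ principal}}\ \mathbb E\,|\partial(X_r,X_u\mid Y^{-u})|.$$
In a tuft, no leaf other than $u$ is shown with probability at least $1/e$. Hence $\alpha_0\ge1/(4e)$. We claim that

$$\alpha_k\ge B^{-1/4-2\eta}\,\alpha_{k-1}.\tag{11}$$

Let $u$ lie in the $j$th copy of $\mathcal T_{k-1}$. Write $Z_j$ for the root bit of that copy, $Y_j$ for its view, and $Y_j^{-u}$ for its view without $u$. The sign $X_rX_{r'}$ is independent of everything from $r'$ downward. By Lemma 2.1,
$$\begin{aligned}|\partial(X_r,X_u\mid Y^{-u})|&\ge|\mathrm{Cov}[X_r,X_u\mid Y^{-u}]|\\&=\tfrac12\,|\mathrm{Cov}[X_{r'},Z_j\mid Y^{-u}]|\cdot|\partial(Z_j,X_u\mid Y_j^{-u})|.\end{aligned}$$

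Take expectations and apply Lemma 2.2 twice. The first application removes $Y_j^{-u}$, a mild observation of $Z_j$. The second removes the view of the extra tuft, a mild observation of $X_{r'}$. Writing $V$ for the view of the reference tufts, we get

$$\alpha_k\ge\tfrac18\,\alpha_{k-1}\cdot\operatorname*{avg}_j\ \mathbb E\,\bigl|\mathrm{Cov}[X_{r'},Z_j\mid V,(Y_i)_{i\ne j}]\bigr|.\tag{12}$$

The bit $\zeta=X_{r'}\sigma$ is uniform and independent of $(\sigma,\tau_1,\dots,\tau_B)$. We have $X_{r'}=\zeta\sigma$ and $Z_i=\zeta\tau_i$. Negating the root of a hypertree negates all its leaves. So, given $\zeta$, we are in the setting of Proposition 4.1 up to a global sign. If $\zeta$ were also conditioned on, the average in (12) would be at least $B^{-1/4-\eta}$.

Every reference tuft has root bit $\zeta$. By Hoeffding's inequality, their votes determine $\zeta$ with error probability at most $e^{-B/128}$. Revealing $\zeta$ therefore moves the posterior by at most $2e^{-B/128}$ in expected total variation. The covariance of two bits is $6$-Lipschitz in total variation. So the average in (12) is at least $B^{-1/4-\eta}-12e^{-B/128}$, and (10) gives (11).

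**Joining two copies.** Given $N\ge6$, let $k$ be maximal with $6B^k\le N$. Attach two copies of $\mathcal T_k$ to a new root $o$, with signs $+1$. Bring the number of tufts up to exactly $N$ by attaching further tufts through a binary tree with independent unbiased signs. These are independent of the two copies. The result is a noisy $\Delta$-ary hypertree with $KN$ leaves.

Let $u$ and $v$ be principal leaves in different copies. Let $Y$ and $Y'$ be the views of these copies without $u$ and $v$. Two applications of Lemma 2.1 give
$$\mathrm{Cov}[X_u,X_v\mid Y,Y']=\mathrm{Var}[X_o\mid Y,Y']\cdot\partial(X_o,X_u\mid Y)\cdot\partial(X_o,X_v\mid Y').$$
Now apply Lemma 2.2 twice, with $\sigma=\tau=X_o$. The expected absolute covariance, averaged over such pairs, is at least $\alpha_k^2/4$.

These pairs make up at least a $2/(6B)^2$ fraction of all pairs. By (11),

$$\mathbb E_{t\sim\mathrm{Bin}(KN-2,\,1/K)}\bigl[\mathrm{avgCov}_{|t}\bigr]\ge c_B\,N^{-1/2-4\eta}.\tag{13}$$

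For $K=1$ the left side is $\beta$. Since $4\eta<\epsilon$, this proves Theorem D.

For general $K$, the binomial variable lies in $[N/2,2N]$ except with probability $e^{-\Omega(N)}$, uniformly in $K$. So for large $N$, some $t$ in this range attains at least half the right side of (13). This proves Theorem F. ∎

## 6 Proof of Theorem E

We first bound the total squared influence of noisy leaves on a hidden variable.

**Lemma 6.1.** *In a noisy $q$-state tree, let $Z$ be the variable at an internal vertex, and let $S\subseteq L$ be sets of leaves. For $u\in S$, put*
$$f_u=\mathbb E[X_u\mid Z,X_{L\setminus u}],\qquad V_u=\mathbb E\,\mathrm{Var}[f_u\mid X_{L\setminus u}].$$
*Then $\sum_{u\in S}V_u\le2\sqrt{|S|}\,\ln q$.*

*Proof.* Let $\bar f_u=\mathbb E[X_u\mid X_{L\setminus u}]$. Let $\pi$ be the posterior probability, given $X_L$, of the true value of $Z$. Observing $X_u$ multiplies this probability by $(1+X_uf_u)/(1+X_u\bar f_u)$. Hence
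$$\ln\pi=U+X_u(\operatorname{artanh}f_u-\operatorname{artanh}\bar f_u),$$
where $U$ is a function of $(Z,X_{L\setminus u})$.

Write $X_u=R_u\tilde X_u$, where $R_u$ is the leaf noise. It is independent of $(\tilde X_u,Z,X_{L\setminus u})$. Also $\mathbb E[(R_u-\frac12)R_u]=\frac34$ and $\mathbb E[\tilde X_u\mid Z,X_{L\setminus u}]=2f_u$. The function $\varphi(f)=f\operatorname{artanh}f$ has $\varphi''\ge2$, so
$$\mathbb E\bigl[(R_u-\tfrac12)\ln\pi\bigr]=\tfrac32\,\mathbb E\bigl[\varphi(f_u)-\varphi(\bar f_u)\bigr]\ge\tfrac32V_u.$$

Summing over $u$ and applying Cauchy–Schwarz gives $\sum_uV_u\le\sqrt{|S|/3}\;\|\ln\pi\|_2$. Since $\Pr[\pi\le e^{-a}/q]\le e^{-a}$ for all $a\ge0$, we have $\|\ln\pi\|_2\le\ln q+\sqrt2$. The lemma follows because $q\ge2$. ∎

*Proof of Theorem E.* By splitting vertices into identical copies, we may assume that the maximum degree is at most $3$. Then every set $S$ of at least two leaves is divided by some edge into parts $S_1,S_2$ of size at most $2|S|/3$.

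Let $L_1\supseteq S_1$ and $L_2\supseteq S_2$ be the sets of all leaves on the two sides of this edge. They are independent given the variable $Z$ at its upper endpoint. Define $f_u,V_u$ for $u\in S_i$ as in Lemma 6.1, using $L_i$.

For $u\in S_1$ and $v\in S_2$, let $Y$ denote all the other leaves. Conditional independence gives $\mathrm{Cov}[X_u,X_v\mid Y]=\mathrm{Cov}[f_u,f_v\mid Y]$. Further conditioning cannot increase an expected variance, so
$$\mathbb E\,|\mathrm{Cov}[X_u,X_v\mid Y]|\le\tfrac12(V_u+V_v).$$
By Lemma 6.1, the pairs in $S_1\times S_2$ contribute at most $|S|^{3/2}\ln q$ in total.

We have $|S_1|^{3/2}+|S_2|^{3/2}\le\sqrt{2/3}\,|S|^{3/2}$. By induction, all unordered pairs in $S$ contribute at most $6|S|^{3/2}\ln q$. Take $S$ to be the set of all leaves, and divide by $\binom n2\ge n^2/4$. ∎

## 7 Conclusions

For noisy trees with a bounded number of states, the best exponent in Conjecture B that holds for every such bound is $1/2$. The same is true for binary hypertrees of bounded degree. So the exponent $1$ for information flow trees cannot be explained by tree structure and leaf noise alone.

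Our construction needs a very large degree $\Delta$, and it does not determine the optimal exponent for any particular $q$. It would be interesting to find the smallest number of states at which $\beta$ can exceed $1/n$ by a power of $n$, and to know whether this happens for the symmetric $q$-state channels used in phylogenetics.
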